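\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\renewcommand{\phi}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\LS}{\mathbf{LS}_\phi}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{ethm}{Theorem}[section]
\newtheorem{elem}[ethm]{Lemma}
\newtheorem{erem}[ethm]{Remark}
\newenvironment{eproof}[1][Proof]
 {\par\noindent\emph{\textbf{#1}}\\ $\lhd$~}{~$\rhd$\par\medskip}

\begin{document}

\title{\sl Sharp counterexamples to the Otto--Villani theorem for Gentil's inequality with a constant larger than one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gentil associated a modified logarithmic Sobolev inequality with a $\mathcal C^2$, strictly convex and super-linear potential $\phi$ on $\dR^n$. He asked whether it implies the transportation inequality whose cost is the Bregman divergence $L$ of $\phi$. We show that, for general probability measures, the implication fails as soon as the first inequality carries a constant $K>1$: a Gamma law is a counterexample. For each $K>1$ we then determine what survives. For a given $\phi$, the implication holds with a transportation constant independent of the measure if and only if $L(x,y)\leq M(1+L(y,x))$ for some $M$. For a continuous non-decreasing $\theta$ with $\theta(r)=O(r)$ at $0$, it holds for all potentials with the cost $\theta(L)$ if and only if $\int_1^\infty(\theta(r)/r)^{K/(K-1)}dr<\infty$. The constants do not depend on the dimension.

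\begin{center}{\bf R\'esum\'e}\end{center}

Avec une constante $K>1$, l'in\'egalit\'e de Sobolev logarithmique modifi\'ee de Gentil n'entra\^ine pas, pour une mesure quelconque, l'in\'egalit\'e de transport associ\'ee \`a la divergence de Bregman $L$. Nous caract\'erisons les potentiels pour lesquels l'implication subsiste uniform\'ement en la mesure. Nous caract\'erisons aussi les fonctions $\theta$ continues, croissantes et $O(r)$ en $0$ pour lesquelles elle subsiste, quel que soit le potentiel, avec le co\^ut $\theta(L)$.
\end{abstract}

\section{Introduction}

The theorem of Otto and Villani \cite{ov} says that a logarithmic Sobolev inequality implies Talagrand's transportation inequality. The value of the constant plays no role there: multiplying the first constant by $K$ multiplies the second by $K$. This paper concerns a non-quadratic version of the two inequalities, where the constant turns out to be decisive.

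Call \emph{potential} a $\mathcal C^2$ strictly convex function $\phi$ on $\dR^n$ with $\phi(x)/\|x\|\to\infty$ at infinity. Let $\phi^*$ be its Fenchel--Legendre transform, and set
\begin{align*}
L(x,y)&=\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x),\\
H(x,p)&=x\cdot p-\phi^*(\nabla\phi(x))+\phi^*(\nabla\phi(x)-p).
\end{align*}
The function $H$ is continuous, non-negative, convex in $p$ and vanishes at $p=0$. A direct computation gives
\begin{equation}\label{e-dual}
H(x,p)=\sup_{y}\{p\cdot(x-y)-L(x,y)\},\qquad H\big(y,\nabla\phi(y)-\nabla\phi(x)\big)=L(x,y).
\end{equation}
A Borel probability measure $m$ on $\dR^n$ satisfies $\LS(K)$ if, for all $g\in\mathcal C_c^\infty(\dR^n)$,
\[
\Ent_m(e^g):=\int e^g\log\frac{e^g}{\int e^gdm}\,dm\leq K\int H(x,\nabla g(x))\,e^{g(x)}dm(x).
\]
Given a cost $c\geq0$, it satisfies $\TT_c(C)$ if, for all probability densities $F$ with respect to $m$,
\[
W_c(m,Fm):=\inf_\pi\int c(x,y)\,d\pi(x,y)\leq C\,\Ent_m(F),
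\]
where $x$ has law $m$ and $y$ has law $Fm$ under $\pi$. Write $\mu_\phi$ for the probability measure proportional to $e^{-\phi}dx$. The following results are known.
\begin{itemize}
\item (Bobkov and Ledoux \cite{bl}; see also Proposition~1 of \cite{ce17}) The measure $\mu_\phi$ satisfies $\TT_L(1)$.
\item (Theorem~2.1 and Corollary~2.4 of Gentil \cite{gentil}) Under an integrability condition on $\phi$, the measure $\mu_\phi$ satisfies $\LS(1)$. If $U$ is bounded, $\mu_{\phi+U}$ satisfies $\LS(K)$ with $K=e^{2\,\mathrm{osc}(U)}$.
\item (Theorem~1.13 of Gozlan, Roberto and Samson \cite{grs}, after \cite{ov,bgl,ggm}; see also \cite{fgj}) Let the cost be $\alpha(d(x,y))$, where $d$ is a distance and $\alpha$ is a Young function satisfying the $\Delta_2$ condition. Then the corresponding modified logarithmic Sobolev inequality, with any constant, implies the transportation inequality.
\end{itemize}
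In Remark~2.8 of \cite{gentil}, Gentil asks whether his inequality implies the transportation inequality with cost $L$. Since $\mu_\phi$ satisfies both, we read this, as in \cite{ov}, as a question about a general measure $m$. When $K=1$, the argument of \cite{bgl} adapts directly (Remark~\ref{r-one}). The constant, however, exceeds $1$ after any perturbation, and we study the case $K>1$. Throughout the paper,
\[
K>1\qquad\text{and}\qquad K'=K/(K-1).
\]

Our first result is that the implication fails for every such $K$. Let $\phi$ be the potential on $\dR$ with $\phi^*=\cosh$. Then the Gamma law
\begin{equation}\label{e-gamma}
dm_K(x)=Z_K^{-1}\,x^{1/K-1}e^{-K'x}\,\one_{x>0}\,dx
\end{equation}
satisfies $\LS(K)$, and it satisfies $\TT_L(C)$ for no $C$ (Theorem~\ref{t-gamma}).

One may try to repair the implication by restricting the potential or by lowering the cost. The main results give the exact limit in both directions.
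\begin{itemize}
\item (Theorems~\ref{t-asym} and~\ref{t-sym}) Fix $\phi$. There is a constant $C$ such that every $m$ satisfying $\LS(K)$ satisfies $\TT_L(C)$ if and only if, for some $M\geq1$,
\begin{equation}\tag{\bf S}\label{S}
\forall x,y\in\dR^n,\qquad L(x,y)\leq M\big(1+L(y,x)\big).
\end{equation}
\item (Theorems~\ref{t-large} and~\ref{t-small}) Call \emph{profile} a continuous non-decreasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(r)=O(r)$ as $r\to0$, and fix one. For all $n$, $\phi$ and $m$, the inequality $\LS(K)$ implies $\TT_{\theta(L)}(C)$ for some $C$ if and only if
\begin{equation}\tag{\bf I}\label{I}
\int_1^\infty\Big(\frac{\theta(r)}{r}\Big)^{K'}dr<\infty.
\end{equation}
In that case $C$ may be taken to depend only on $K$ and $\theta$.
\end{itemize}
Thus the constant of the logarithmic Sobolev inequality becomes an exponent in the cost. The cost $\min(L,L^\alpha)$, $\alpha>0$, is allowed exactly when $\alpha<1/K$. A profile equivalent to $r^{1/K}(\log r)^{-\beta}$ at infinity is allowed exactly when $\beta>1-1/K$.

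Without the additive term, \eqref{S} is the condition by which Forzani and Maldonado \cite{fm} characterize the engulfing property of Monge--Amp\`ere sections; see also \cite{kind}. It holds for $\|x\|^p$, $p\geq2$. It fails for $\cosh x-1$, one of the uniformly convex potentials covered by Theorem~3.1 of \cite{gentil}.

\medskip

Section~\ref{s-ex} contains the three constructions, all based on one change of variables. Section~\ref{s-opt} proves that they are optimal. There we differentiate along infimum convolutions, following Bobkov, Gentil and Ledoux \cite{bgl}. For $K>1$ this no longer produces a transportation inequality. It produces instead a Lorentz-type bound on the cost of reaching a set, from which \eqref{I} arises by H\"older's inequality.

\section{Lower bounds for the transportation cost}\label{s-ex}

\subsection{The main example}

\begin{ethm}\label{t-gamma}
Let $\phi(x)=x\arsinh x-\sqrt{1+x^2}$. For every $K>1$, the measure $m_K$ of \eqref{e-gamma} satisfies $\LS(K)$, and there is a probability density $F$ with
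\[
\Ent_{m_K}(F)<\infty\qquad\text{and}\qquad W_L(m_K,Fm_K)=\infty.
\]
\end{ethm}

The proof uses two lemmas. For a convex function $\Psi$ on an interval, let $L_\Psi$ be its Bregman divergence, defined with the right derivative. If $\Psi$ is differentiable at $s$, then
\begin{equation}\label{e-taylor}
L_\Psi(s,s')=\int_{\text{between }s\text{ and }s'}|s'-u|\,\Psi''(du).
\end{equation}

\begin{elem}\label{l-change}
Let $\phi$ be a potential on $\dR$. Let $S:I\to J$ be an increasing homeomorphism of open intervals, with $S^{-1}$ locally Lipschitz, which is $\mathcal C^1$ with $S'>0$ outside a discrete set. Let $\Psi:J\to\dR$ be convex with $Z=\int_Je^{-\Psi}<\infty$. Assume that, for $x\in I$ outside this discrete set and $y\in\dR$,
\begin{equation}\label{e-comp}
s':=S(x)+KS'(x)(y-x)\in J\quad\Longrightarrow\quad L_\Psi(S(x),s')\geq K\,L(x,y).
\end{equation}
Then the image $m$ of $\mu_\Psi=Z^{-1}e^{-\Psi}\one_J\,ds$ under $S^{-1}$ satisfies $\LS(K)$.
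\end{elem}

\begin{eproof}
We run the mass transport proof of \cite{ce02} in the variable $s=S(x)$. Take $g\in\mathcal C_c^\infty(\dR)$ and add a constant so that $\int e^gdm=1$. The function $G=g\circ S^{-1}$ is bounded and locally Lipschitz. Put $f=e^{G-\Psi}/Z$, and let $T:J\to J$ be the increasing map sending $f\,ds$ to $\mu_\Psi$. It is $\mathcal C^1$, and
\[
G=\Psi-\Psi(T)+\log T'\leq\Psi-\Psi(T)+T'-1.
\]
Since $f'=(G'-\Psi')f$, we get almost everywhere
\[
Gf\leq\big((T-s)f\big)'+\big\{G'(s)(s-T)-L_\Psi(s,T)\big\}f.
\]
Write $s=S(x)$ and define $y$ by $T(s)=S(x)+KS'(x)(y-x)$. By \eqref{e-comp} and \eqref{e-dual}, the expression in braces is at most
\[
K\big(g'(x)(x-y)-L(x,y)\big)\leq KH(x,g'(x)).
\]
As $\Ent_m(e^g)=\int_JGf$, it remains to see that $(T-s)f\to0$ at both ends of $J$. At a finite end, $f$ is bounded and $T-s\to0$. At an infinite end, $f\to0$ and $T-s$ is bounded. Indeed, the logarithm of the tail of $\mu_\Psi$ is concave and strictly monotone, and its values at $s$ and $T(s)$ differ by at most $\|G\|_\infty$.
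\end{eproof}

\begin{elem}\label{l-power}
Let $I=J$ be $(0,1)$ or $(0,\infty)$, and let $S(x)=x^{1/K}$. If $\Psi$ is $\mathcal C^2$ and $\Psi''(S(z))S'(z)^2\geq\phi''(z)$ on $I$, then \eqref{e-comp} holds.
\end{elem}

\begin{eproof}
Here $s'=S(x)y/x$. If $s'\in J$, then $y>0$, and $y$ lies between $x$ and $S^{-1}(s')=x(y/x)^K$. For $z$ between $x$ and $y$,
\[
\frac{|s'-S(z)|}{S'(z)}=K\big|y(z/x)^{1-1/K}-z\big|\geq K|y-z|.
\]
Substitute $u=S(z)$ in \eqref{e-taylor}, keep only these values of $z$, and compare with \eqref{e-taylor} for $\phi$.
\end{eproof}

\begin{eproof}[Proof of Theorem~\ref{t-gamma}]
Take $\Psi(s)=K's^K$ on $(0,\infty)$. Then
\[
\Psi''(S(z))S'(z)^2=1/z\geq(1+z^2)^{-1/2}=\phi''(z),
\]
and the image of $\mu_\Psi$ under $s\mapsto s^K$ is $m_K$. The two lemmas give $\LS(K)$.

We have $\phi'=\arsinh$ and $\phi^*=\cosh$, so Young's inequality gives $2y\phi'(x)\leq\phi(y)+1+2x^2$. Hence
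\[
L(x,y)=\phi(y)+\sqrt{1+x^2}-y\phi'(x)\geq\phi(y)/2-x^2.
\]
Let $Fm_K$ have Lebesgue density proportional to $(y\log y)^{-2}\one_{y>2}$. This density is bounded and has a finite first moment, so $\Ent_{m_K}(F)<\infty$. On the other hand $\phi(y)\sim y\log y$ as $y\to\infty$, so $\int\phi F\,dm_K=\infty$, while $\int x^2dm_K<\infty$. Every coupling therefore has infinite cost.
\end{eproof}

\begin{erem}
Once normalized, this potential meets all the hypotheses of Theorem~2.1 of \cite{gentil}. Indeed $\phi''\leq1$, and $|\phi'(y_0)|\leq|\phi'(z)|+R$ implies $|y_0|\leq e^R(1+|z|)$. The integrability condition there thus reduces to the finiteness of polynomial moments of $\mu_\phi$.
\end{erem}

\subsection{Potentials with an asymmetric divergence}

\begin{ethm}\label{t-asym}
Let $\phi$ be a potential on $\dR^n$ and $K>1$. Assume that every probability measure carried by a segment and satisfying $\LS(K)$ satisfies $\TT_L(C)$, with the same $C$. Then \eqref{S} holds, with $M$ depending only on $K$ and $C$.
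\end{ethm}

\begin{eproof}
Fix $x_0,x_1\in\dR^n$ with $A:=L(x_1,x_0)\geq1$, and restrict $\phi$ to the line $t\mapsto x_0+t(x_1-x_0)$. By the first formula in \eqref{e-dual}, a measure on this line which satisfies the one-dimensional inequality satisfies $\LS(K)$ on $\dR^n$. We may therefore work on $\dR$ with $x_0=0$ and $x_1=1$. Put $P(t)=\phi'(1)-\phi'(t)$, so that
\[
L(1,t)=\int_t^1P,\qquad A=\int_0^1P=\int_0^1z\phi''(z)\,dz.
\]
We first show that, for some $C_1=C_1(K,C)$,
\begin{equation}\label{e-P}
\forall\tau\in(0,1/4],\qquad P(\tau)\leq C_1A\,\tau^{-1/K}.
\end{equation}

Let $S(x)=x^{1/K}$ on $(0,1)$, $\sigma=S(\tau)$ and $b=(KA+1)/\sigma$. Define $\Psi$ on $(0,1)$ by
\[
\Psi''(S(z))S'(z)^2=\phi''(z),\qquad\Psi(\sigma)=0,\qquad\Psi'(\sigma)=b.
\]
Then $\int_0^1u\Psi''(u)\,du=KA$. By \eqref{e-taylor}, $\Psi(s)-b(s-\sigma)$ lies in $[0,KA]$ for $s<\sigma$, and in $[0,KA/\sigma]$ for $s>\sigma$. Consequently $-b\leq\Psi\leq2b$, and
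\[
\int_0^\sigma e^{-\Psi}\geq e^{-KA}\,\frac{e^{b\sigma}-1}{b}\geq\frac1b\geq\int_\sigma^1e^{-\Psi}.
\]
The measure $m$ given by Lemmas~\ref{l-change} and~\ref{l-power} thus satisfies $\LS(K)$, together with
\[
m((0,\tau))\geq1/2,\qquad m((1/2,1))\geq(1-2^{-1/K})e^{-3b}.
\]
Let $Fm$ be $m$ conditioned on $(1/2,1)$. Then $\Ent_m(F)\leq C_KA\tau^{-1/K}$. For $x<\tau$ and $y>1/2$,
\[
L(x,y)\geq\tfrac14\big(P(\tau)-P(1/4)\big)\geq\tfrac14P(\tau)-A,
\]
because $P$ is decreasing. So $W_L(m,Fm)\geq\frac12(\frac14P(\tau)-A)$, and $\TT_L(C)$ gives \eqref{e-P}.

Integrating \eqref{e-P}, we find $\tau_0=\tau_0(K,C)\in(0,1/4]$ with $\int_0^{\tau_0}P\leq A/2$, that is, $L(1,\tau_0)\geq A/2$. Return to $\dR^n$ and put $\kappa=1/(1-\tau_0)$. We have shown that, for all $x,y$, the convex function $h(t)=L(y,y+t(x-y))$ satisfies $h(\kappa)\leq\max(1,2h(1))$. Therefore
\[
L(x,y)\leq L(x,y)+L(y,x)=h'(1)\leq\frac{h(\kappa)-h(1)}{\kappa-1}\leq\frac{1+L(y,x)}{\tau_0},
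\]
which is \eqref{S}.
\end{eproof}

\subsection{Costs beyond the integral test}

\begin{ethm}\label{t-large}
Let $K>1$, and let $\theta$ be a profile for which \eqref{I} fails. There are a $\mathcal C^\infty$ potential $\phi$ on $\dR$ with $\phi''\geq1$, a probability measure $m$ with positive density satisfying $\LS(K)$, and a bounded probability density $F$, such that $W_{\theta(L)}(m,Fm)=\infty$.
\end{ethm}

This time the change of variables has a singularity to the left of each integer. Define $S:\dR\to\dR$ by $S(0)=0$ and
\[
S'(x)=(k-x)^{1/K-1},\qquad x\in[k-1,k),\ k\in\dZ.
\]
Then $S'\geq1$, the right derivative $S'(k)$ equals $1$, and $S$ is convex on each $[k-1,k]$. On that interval $S(k)-S(x)=KS'(x)(k-x)$. Using convexity and cutting $[x,z]$ at the integers, we obtain
\begin{equation}\label{e-star}
\forall x<z,\qquad S(z)-S(x)\leq KS'(x)(z-x).
\end{equation}

\begin{elem}\label{l-per}
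Let $\phi$ be a potential on $\dR$, and set
\[
\lambda(dz)=\frac{\phi''(z)}{S'(z)}\,dz+\sum_{k\in\dZ}\big(\phi'(k)-\phi'(k-1)\big)\delta_k.
\]
Let $\Psi$ be the convex function with $\Psi(0)=\Psi'(0)=0$ whose second derivative is the image of $K\lambda$ under $S$. Then $e^{-\Psi}$ is integrable and \eqref{e-comp} holds.
\end{elem}

\begin{eproof}
The function $\Psi$ is strictly convex with a minimum at $0$, so $e^{-\Psi}$ is integrable. Each $z\in(k-1,k)$ supplies two masses to $\lambda$: the mass $\phi''(z)dz/S'(z)$ at $z$, and the mass $\phi''(z)dz$ at $k$. Let $x\notin\dZ$. By \eqref{e-taylor}, it suffices to check that, for $z$ between $x$ and $y$, these two masses contribute at least $|y-z|\phi''(z)dz$ to $L_\Psi(S(x),s')/K$.

Suppose $y>x$. Then $s'\geq S(y)$ by \eqref{e-star}. Convexity gives $(s'-S(z))/S'(z)\geq\min(y,k)-z$. If $y>k$, the mass at $k$ also counts, with weight $s'-S(k)\geq y-k$. The total weight is at least $y-z$.

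Suppose $y<x$. If $\zeta\in(y,x)$ and $S'(\zeta)\leq S'(x)$, then \eqref{e-star} gives
\[
S(\zeta)-s'=KS'(x)(x-y)-\big(S(x)-S(\zeta)\big)\geq KS'(x)(\zeta-y)\geq S'(\zeta)(\zeta-y).
\]
Take $\zeta=z$ if $k>x$, and $\zeta=k$ if $k<x$. In both cases the mass at $\zeta$ contributes at least $(z-y)\phi''(z)dz$.
\end{eproof}

\begin{eproof}[Proof of Theorem~\ref{t-large}]
Put $d_j=\theta(2^j)-\theta(2^{j-1})$ for $j\geq1$. Since \eqref{I} fails, the sequence $(2^{-j/K}\theta(2^j))$ is not in $\ell^{K'}$. Up to a geometric sequence, it is the convolution of $(2^{-j/K}d_j)$ with $(2^{-j/K})_{j\geq0}$. So $(2^{-j/K}d_j)\notin\ell^{K'}$. By the converse of H\"older's inequality, there are $t_j>0$ with
\begin{equation}\label{e-tj}
\sum_j2^jt_j<\infty,\qquad\sum_jd_j\,t_j^{1/K}=\infty.
\end{equation}
We take
\[
\phi''=1+\sum_{k\geq2}\sum_{j\in\mathcal N_k}2^j\chi_{k,j},
\]
where $\chi_{k,j}$ is a smooth probability density supported in $(k-2t_j,k-t_j)$. The sets $\mathcal N_k$ are finite and satisfy $\sum_{j\in\mathcal N_k}2^{j+1}t_j\leq1$. In particular the supports lie in $(k-1,k)$, and $\int_{k-1}^k(k-z)\phi''(z)dz\leq2$. Let $\Psi$ and $m$ be given by Lemmas~\ref{l-per} and~\ref{l-change}. Then $m$ satisfies $\LS(K)$ and has density $Z^{-1}S'e^{-\Psi\circ S}$.

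For $k\geq2$ and $x\in[k-1,k]$,
\begin{align*}
\Psi(S(x))\leq\Psi(S(k))&=\Psi(S(k-1))+K\Psi'(S(k-1))+K^2\int_{k-1}^k(k-z)\phi''(z)\,dz\\
&\leq\Psi(S(k-1))+K\Psi'(S(k-1))+2K^2=:V_k.
\end{align*}
The number $V_k$ depends only on the sets $\mathcal N_i$ with $i<k$. By \eqref{e-tj}, we can thus choose the $\mathcal N_k$ inductively so that also $\sum_{j\in\mathcal N_k}d_jt_j^{1/K}\geq e^{V_k}$.

Let $j\in\mathcal N_k$. We have $m((k-t_j,k))\geq Z^{-1}e^{-V_k}Kt_j^{1/K}$. For $x\in(k-t_j,k)$ and $y\leq0$, formula \eqref{e-taylor} gives $L(x,y)\geq2^j$. Hence, for all $x$ and all $y\leq0$,
\[
\theta(L(x,y))\geq\sum_{k\geq2}\sum_{j\in\mathcal N_k}d_j\one_{(k-t_j,k)}(x).
\]
If $Fm$ is $m$ conditioned on $(-\infty,0)$, then $W_{\theta(L)}(m,Fm)\geq\sum_{k\geq2}K/Z=\infty$.
\end{eproof}

\begin{erem}
The examples show what the inequality $\LS(K)$ alone implies. We do not claim that the measures are bounded perturbations of $\mu_\phi$. Nor do we claim that the potential of Theorem~\ref{t-large} satisfies the integrability condition of \cite{gentil}, which is not assumed anywhere in this paper.
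\end{erem}

\section{Optimality of the examples}\label{s-opt}

\subsection{Two transportation inequalities}

\begin{ethm}\label{t-small}
Let $K>1$, and let $\theta$ be a profile satisfying \eqref{I}. Then
\[
\|\theta\|:=\sup_{r>0}\frac{\theta(r)}r+\Big(\int_0^\infty\Big(\frac{\theta(r)}r\Big)^{K'}dr\Big)^{1/K'}
\]
is finite. For every potential $\phi$ on $\dR^n$, every $m$ satisfying $\LS(K)$ satisfies $\TT_{\theta(L)}(C_K\|\theta\|)$, where $C_K$ depends only on $K$.
\end{ethm}

\begin{ethm}\label{t-sym}
Let $K>1$, and let $\phi$ be a potential on $\dR^n$ satisfying \eqref{S}. Every $m$ satisfying $\LS(K)$ satisfies $\TT_L(C_K(2K)^M)$, where $C_K$ depends only on $K$.
\end{ethm}

The two theorems are proved together. From now on $m$ satisfies $\LS(K)$, and $C_K$ denotes a constant depending only on $K$, which may change from line to line. We consider two cases.
\begin{itemize}
\item Case 1: $\phi$ is arbitrary, $c=L$ and $\Gamma(\ell)=K\ell$.
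\item Case 2: $\phi$ satisfies \eqref{S}, $c=\rho L$ with $\rho=(2K)^{-M}$, and $\Gamma(\ell)=\min(K\ell,\,\ell/2+K)$.
\end{itemize}

\begin{elem}\label{l-Gamma}
In both cases, $KH(y,\nabla_yc(x,y))\leq\Gamma(c(x,y))$ for all $x,y$.
\end{elem}

\begin{eproof}
The bound by $Kc(x,y)$ follows from \eqref{e-dual} and the convexity of $H(y,\cdot)$. In Case~2, put $p=\nabla\phi(y)-\nabla\phi(x)$ and $x_\lambda=\nabla\phi^*(\nabla\phi(y)-\lambda p)$. The function $h(\lambda)=H(y,\lambda p)=L(x_\lambda,y)$ satisfies
\[
\lambda h'(\lambda)=\lambda p\cdot(y-x_\lambda)=L(x_\lambda,y)+L(y,x_\lambda)\geq(1+1/M)(h(\lambda)-1).
\]
So $(h(\lambda)-1)\lambda^{-1-1/M}$ is non-decreasing, and $Kh(\rho)\leq K+K\rho^{1+1/M}h(1)=K+c(x,y)/2$.
\end{eproof}

Let $R\geq0$ be bounded, upper semicontinuous and compactly supported. For $t\geq0$, set
\[
w_t(y)=\max_x\{tR(x)-c(x,y)\},\qquad\ell_t=t\,\partial_tw_t-w_t.
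\]
Derivatives in $t$ are taken from the right. All maximizers lie in $\operatorname{supp}R\cup\{y\}$. The function $w_t$ is Lipschitz with compact support, and $w_t\geq tR$. In the variable $t$ it is convex, non-decreasing and Lipschitz, with $w_0=0$. In particular $\ell_t\geq0$.

\begin{elem}\label{l-master}
For all $t>0$ and $a\geq0$,
\begin{equation}\label{e-master}
\Ent_m(a+e^{-w_t})\leq\int\Gamma(\ell_t)\,e^{-w_t}dm.
\end{equation}
\end{elem}

\begin{eproof}
Let $w^\e$ be a mollification of $w_t$ at scale $\e$. Apply $\LS(K)$ to $g=\log(a+e^{-w^\e})-\log(a+1)$. Since $H(y,\lambda p)\leq\lambda H(y,p)$ for $\lambda\in[0,1]$,
\[
\Ent_m(a+e^{-w^\e})\leq K\int H(y,-\nabla w^\e(y))\,e^{-w^\e}dm.
\]
Fix $y$. By Jensen's inequality, $H(y,-\nabla w^\e(y))$ is at most the supremum of $H(y,-\nabla w_t(y'))$ over the points of differentiability $y'$ with $\|y'-y\|\leq\e$. At such a point $-\nabla w_t(y')=\nabla_yc(x',y')$, where $x'$ is a maximizer for $y'$.

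As $y'\to y$, the points $x'$ stay bounded. By upper semicontinuity, each cluster point $x$ is a maximizer for $y$. Then $R(x)\leq\partial_tw_t(y)$, so $c(x,y)=tR(x)-w_t(y)\leq\ell_t(y)$. Lemma~\ref{l-Gamma} now gives
\[
\limsup_{\e\to0}KH(y,-\nabla w^\e(y))\leq\Gamma(\ell_t(y)).
\]
The integrands are uniformly bounded, and Fatou's lemma concludes.
\end{eproof}

\subsection{Three estimates}

The first estimate concerns the small values of the cost.

\begin{elem}\label{l-var}
Let $u,\psi:\dR^n\to[0,1]$ be continuous with $\psi(y)-u(x)\leq c(x,y)$ for all $x,y$. Then $\Var_m(u)\leq C_K\int(u-\psi)\,dm$.
\end{elem}

\begin{eproof}
Take $R=(1-u)\one_{\|x\|\leq j}$ and $D=\int(1-\psi-R)\,dm$. For $0<t\leq1$ we have $R\leq w_t/t\leq1-\psi$. Since $\partial_t(w_t/t)=\ell_t/t^2$, some $t\in[1/2,1]$ satisfies $\int\ell_t\,dm\leq2D$. As $0\leq w_t\leq1$, inequality \eqref{e-master} gives
\[
\Var_m(w_t)\leq e^2\,\Var_m(e^{-w_t})\leq2e^2\,\Ent_m(e^{-w_t})\leq4e^2KD.
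\]
Moreover $\int(w_t/t-R)^2dm\leq D$, so $\Var_m(R)\leq C_KD$. Let $j\to\infty$.
\end{eproof}

We will twice take $R=\one_A$ with $A$ compact and non-empty. Writing $v(y)=\min_{x\in A}c(x,y)$, we then have
\begin{equation}\label{e-ind}
w_t=(t-v)_+,\qquad\partial_tw_t=\one_{v\leq t},\qquad\ell_t=v\one_{v\leq t}.
\end{equation}
The second estimate is a concentration inequality which keeps the factor $m(A^c)$.

\begin{elem}\label{l-up}
Let $A,B$ be Borel sets with $m(A)\geq1/2$ and $c\geq t>0$ on $A\times B$. Then
\[
m(B)\leq m(A^c)\exp(1-t^\alpha/C_K),
\]
with $\alpha=1/K$ in Case~1 and $\alpha=1$ in Case~2.
\end{elem}

\begin{eproof}
By inner regularity, it suffices to treat compact sets $A$ with $m(A)\geq1/3$. Put $E=A^c\supset B$. We may assume $m(E)>0$, and write $m_E$ for $m$ conditioned on $E$. With the notation \eqref{e-ind}, set
\[
a(t)=e^{-N(t)}=\int e^{-w_t}dm_E\in[e^{-t},1],\qquad\text{so that}\qquad aN'=\int\one_{v\leq t}\,e^{-w_t}dm_E.
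\]
If $c\geq t$ on $A\times B$, then $m(B)\leq m(E)e^{-N(t)}$. We must therefore bound $N$ from below.

Let $f=a+e^{-w_t}$ with $a=a(t)$. Then $\int f\,dm_E=2a$, and
\[
\bar f:=\int f\,dm=a+m(A)e^{-t}+m(E)a\in[a,2a].
\]
The entropy of $f$ is the integral of the non-negative function $f\log(f/\bar f)-f+\bar f$. Restrict this integral to $E$, and note that $v=0$ on $A$. Then \eqref{e-master} gives
\begin{equation}\label{e-X}
X:=\int\big(f\log(f/\bar f)-f+\bar f\big)dm_E\leq\int\Gamma(v)\one_{v\leq t}\,e^{-w_t}dm_E.
\end{equation}

Suppose first that $N(t)\leq t-\log2$. Then $\bar f\leq11a/6$, and Jensen's inequality gives $X\geq\eta a$ with $\eta=2\log\frac{12}{11}-\frac16>0$. So $KtN'\geq\eta$. It follows that $N(t_0)\geq4$ for $t_0=5e^{4K/\eta}$. Otherwise this bound would hold on all of $[5,t_0]$, and integrating it would give a contradiction.

Next, for all $t$ we have $f\log(f/\bar f)\geq e^{-w_t}\log(e^{-w_t}/(2a))-a\log2$. Hence
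\[
X\geq a(N-3)-\int w_te^{-w_t}dm_E.
\]
Together with \eqref{e-X}, this gives $N-3\leq N'\max_{0\leq v\leq t}(\Gamma(v)+t-v)$. The maximum is at most $Kt$ in Case~1 and at most $t+K$ in Case~2. For $t\geq t_0$ we obtain $N(t)-3\geq(t/t_0)^{1/K}$ in Case~1, and $N(t)-3\geq(t+K)/(t_0+K)$ in Case~2. For $t\leq t_0$ we use $N\geq0$.
\end{eproof}

The third estimate bounds the cost of reaching a set. In Case~1, it is the estimate that the construction of Theorem~\ref{t-large} exploits.

\begin{elem}\label{l-down}
Let $B$ be a Borel set with $m(B)=e^{-U}>0$, and let $c_B(x)=\inf_{y\in B}c(x,y)$. Then
\begin{align}
\int_0^\infty m(c_B>r)^K\,dr&\leq\Big(1+4^K\frac{K+1}{K-1}\Big)U^K&&\text{in Case 1},\label{e-lor}\\
\int c_B\,dm&\leq C_KU&&\text{in Case 2}.\label{e-L1}
\end{align}
\end{elem}

\begin{eproof}
For any $R$ as above, put $N(t)=-\log\int e^{-w_t}dm$. Let $\langle\cdot\rangle$ denote the mean under the probability measure $e^{N(t)-w_t}m$. The function $N$ is Lipschitz and non-decreasing, with $N(0)=0$ and $N'=\langle\partial_tw_t\rangle$. We have
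\begin{equation}\label{e-N}
N\leq\langle w_t+\Gamma(\ell_t)\rangle,\qquad m(w_t\geq1)\leq2N.
\end{equation}
The first bound is \eqref{e-master} with $a=0$. The second follows from $\int(1-e^{-w_t})dm\leq N$. Note also that $m(c_B>0)\leq m(B^c)\leq\min(1,U)$.

\smallskip
\emph{Case 1.} Take $R=\min(c_B,j)\one_{\|x\|\leq j}$. Then $w_1=0$ on $B$, so $N(1)\leq U$. The first bound in \eqref{e-N} reads
\begin{equation}\label{e-ode}
KtN'\geq N+(K-1)\langle w_t\rangle.
\end{equation}
The last term is essential, and we bound it from below. Let $R^*(s)$ be the length of the interval $\{r>0:m(R>r)>s\}$, and put $q=R^*(4N(t))$. If $0<r<q$, then by \eqref{e-N} the set $\{R>r,\ w_t<1\}$ has measure larger than $2N$. On this set $tr<w_t<1$. Letting $r\to q$, we get
\[
tq\leq1,\qquad\langle w_t\rangle\geq\int w_te^{-w_t}dm\geq Ntq/2.
\]
So $KtN'\geq(1+\sigma)N$, where $\sigma=(K-1)tq/2\leq(K-1)/2$. Therefore
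\[
\Big(\frac{N^K}t\Big)'=\frac{N^{K-1}}{t^2}\,(KtN'-N)\geq\frac{N^{K-1}}{t^2}\,\frac{\sigma}{1+\sigma}\,KtN'\geq\frac{K-1}{K+1}\,R^*(4N)\,(N^K)'.
\]
Integrate over $[\e,1]$ and let $\e\to0$. By Fubini's theorem,
\[
\frac{K+1}{K-1}\,U^K\geq\int_0^{N(1)}R^*(4s)\,Ks^{K-1}ds=\int_0^\infty\min\Big(N(1),\frac{m(R>r)}4\Big)^Kdr.
\]
For $r\geq1$ we have $m(R>r)\leq m(w_1\geq1)\leq2N(1)$, so the minimum equals $m(R>r)/4$. For $r<1$ we use $m(R>r)\leq U$. Letting $j\to\infty$ gives \eqref{e-lor}.

\smallskip
\emph{Case 2.} Let $r\geq\max(1,4U)$, and let $A\subset\{c_B>r\}$ be compact with $m(A)>0$. Take $R=\one_A$. Then $N(r)\leq U$ and $N(1)\geq m(A)/2$. By \eqref{e-ind} and \eqref{e-N},
\[
2N\leq(t+2K)N'+\langle w_t\rangle.
\]
For $\lambda=N+2$ we have $(w_t-\lambda)_+e^{-w_t}\leq e^{-\lambda-1}\one_{w_t\geq1}$. Hence
\[
\langle w_t\rangle\leq\lambda N'+\langle(w_t-\lambda)_+\rangle\leq(N+2)N'+2e^{-3}N.
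\]
With $b=2K+2$, we obtain $\frac32N\leq(t+b+N)N'$. This says that $(t+b-2N)N^{-2/3}$ is non-increasing. Comparing $t=r$ with $t=1$ gives
\[
\frac r2\,U^{-2/3}\leq(1+b)\big(m(A)/2\big)^{-2/3}.
\]
Thus $m(c_B>r)\leq C_KUr^{-3/2}$ for $r\geq\max(1,4U)$. The smaller values of $r$ contribute at most $\max(1,4U)\min(1,U)\leq4U$ to $\int c_B\,dm$. This proves \eqref{e-L1}.
\end{eproof}

\subsection{From the estimates to the transportation inequalities}

We combine the estimates by a truncation argument, in the spirit of \cite{bcls}. Let $\bar c\geq0$ be a continuous cost vanishing on the diagonal. Call a pair $(u,\psi)$ of bounded continuous functions \emph{admissible} if $\psi(y)-u(x)\leq\bar c(x,y)$ for all $x,y$. Then $\psi\leq u$. Composing both functions with the same non-decreasing $1$-Lipschitz map preserves admissibility. Kantorovich duality (Theorem~1.3 of \cite{villani}) states that $W_{\bar c}(m,Fm)$ is the supremum, over admissible pairs, of
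\[
\Delta(u,\psi)=\int\psi F\,dm-\int u\,dm.
\]

\begin{elem}\label{l-glue}
Assume that, for some $C_0\geq1$:
\begin{itemize}
\item[(a)] $\Var_m(u)\leq C_0\int(u-\psi)\,dm$ for all admissible pairs with values in $[0,1]$;
\item[(b)] $m(B)\leq C_0\,m(A^c)e^{-r/C_0}$ whenever $m(A)\geq1/2$ and $\bar c\geq r>0$ on $A\times B$;
\item[(c)] $\int\inf_{y\in B}\bar c(x,y)\,dm(x)\leq C_0\log(1/m(B))$ whenever $m(B)>0$.
\end{itemize}
Then $m$ satisfies $\TT_{\bar c}(C)$, with $C$ depending only on $C_0$.
\end{elem}

\begin{eproof}
In this proof all constants depend only on $C_0$. Put $\mathcal E=\Ent_m(F)$ and $\omega(s)=\min(s^2,|s|)$. The entropy inequality $\int fF\,dm\leq\mathcal E+\log\int e^fdm$ gives, for $\e>0$,
\begin{equation}\label{e-eps}
\e\Delta(u,\psi)\leq\mathcal E+\int(e^{\e\psi}-1-\e\psi)\,dm-\e\int(u-\psi)\,dm.
\end{equation}

We claim that, if $(u,\psi)$ is admissible and $0$ is a median of $u$, then
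\begin{equation}\label{e-omega}
\int\big(\omega(u)+\omega(\psi)\big)dm\leq C_1\int(u-\psi)\,dm,\qquad C_1=8C_0+2.
\end{equation}
For $k\in\dZ$, apply (a) to $(p_k(u),p_k(\psi))$, where $p_k(s)=\min((s-k)_+,1)$. Let $f_k=p_k(u)$ for $k\geq0$ and $f_k=1-p_k(u)$ for $k<0$. Each $f_k$ vanishes on a set of measure at least $1/2$, so $\int f_k^2dm\leq2\Var_m(f_k)$. Moreover $\sum_kf_k^2\geq\omega(u)/2$ and $\sum_k(p_k(u)-p_k(\psi))=u-\psi$. Summing gives $\int\omega(u)\,dm\leq4C_0\int(u-\psi)\,dm$. Since $\omega$ is $2$-Lipschitz, \eqref{e-omega} follows.

Now let $(u,\psi)$ be admissible, and subtract a constant so that $0$ is a median of $u$. Put $\Lambda=6C_0C_1$ and $\delta=m(\psi\leq-\Lambda)$. The identity
\[
s=s_++\max\big(\min(s,0),-\Lambda\big)+\min(s+\Lambda,0)
\]
splits $(u,\psi)$ into three admissible pairs $(u_i,\psi_i)$. Accordingly $\Delta=\Delta_1+\Delta_2+\Delta_3$. Inequality \eqref{e-omega} applies to the first two pairs.

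For the first pair, apply (b) to $A=\{u_1\leq s/2\}$ and $B=\{\psi_1>s\}$, with $s>0$. For $\e\leq1/(4C_0)$,
\begin{align*}
\int(e^{\e\psi_1}-1-\e\psi_1)\,dm&\leq\e^2\int_0^\infty se^{\e s}\,m(\psi_1>s)\,ds\\
&\leq C_0\e^2\int_0^\infty se^{-s/(4C_0)}\,m(u_1>s/2)\,ds\leq C\e^2\int\omega(u_1)\,dm.
\end{align*}
With $\e$ small, \eqref{e-eps} and \eqref{e-omega} give $\Delta_1\leq C\mathcal E$.

For the second pair, $e^{\e\psi_2}-1-\e\psi_2\leq\e^2\Lambda\,\omega(\psi_2)/2$, and $\int\omega(\psi_2)\,dm\geq\Lambda\delta$. With $\e=1/(\Lambda C_1)$, the same two inequalities give
\[
\Delta_2\leq C\mathcal E-\frac12\int(u_2-\psi_2)\,dm\leq C\mathcal E-\frac{\Lambda\delta}{2C_1}=C\mathcal E-3C_0\delta.
\]

For the third pair, let $G(y)=m(\psi_3\geq\psi_3(y))$. Admissibility and (c), applied to $B=\{\psi_3\geq\psi_3(y)\}$, give $\psi_3(y)-\int u_3\,dm\leq C_0\log(1/G(y))$. Hence
\[
\Delta_3\leq C_0\int\log(1/G)\,F\,dm.
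\]
If $\delta\leq1/2$, then $G\geq1-\delta$ gives $\Delta_3\leq2C_0\delta$. If $\delta>1/2$, we use $m(G\leq s)\leq s$, which implies $\int G^{-1/2}dm\leq2$. The entropy inequality then gives $\Delta_3\leq2C_0(\mathcal E+\log2)$. In both cases $\Delta_3\leq2C_0\mathcal E+3C_0\delta$.

The terms in $\delta$ cancel in the sum, and $\Delta\leq C\mathcal E$.
\end{eproof}

\begin{eproof}[Proof of Theorem~\ref{t-small}]
Since $\theta(r)=O(r)$ at $0$, the integral in the definition of $\|\theta\|$ is finite; call it $\Theta^{K'}$. By monotonicity, $\theta(r)^{K'}\int_r^\infty s^{-K'}ds\leq\Theta^{K'}$, whence $\theta(r)\leq2\Theta r^{1/K}$. So $\|\theta\|$ is finite. We may assume $\|\theta\|=1$, and then $\theta(r)\leq\min(r,2r^{1/K})$.

We are in Case~1, and we take $\bar c=\theta(L)$. Condition (a) follows from Lemma~\ref{l-var}, because $\bar c\leq L$. Condition (b) follows from Lemma~\ref{l-up}, because $\bar c\geq r$ implies $L\geq(r/2)^K$. For (c), note that $\theta(s)\log2\leq\int_0^{2s}\theta(r)\,dr/r$. H\"older's inequality and \eqref{e-lor} give
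\[
\int\theta(c_B)\,dm\leq\frac1{\log2}\int_0^\infty m(c_B>r/2)\,\frac{\theta(r)}r\,dr\leq\frac{2^{1/K}}{\log2}\Big(\int_0^\infty m(c_B>r)^Kdr\Big)^{1/K}\leq C_KU.
\]
Lemma~\ref{l-glue} concludes.
\end{eproof}

\begin{eproof}[Proof of Theorem~\ref{t-sym}]
We are in Case~2, and we take $\bar c=c=(2K)^{-M}L$. Conditions (a), (b) and (c) are Lemmas~\ref{l-var}, \ref{l-up} and~\ref{l-down}, with $C_0$ depending only on $K$. Lemma~\ref{l-glue} concludes.
\end{eproof}

\begin{erem}\label{r-one}
For comparison, here is the argument of \cite{bgl} when $K=1$. Inequality \eqref{e-ode} remains valid, for any $R$, and reads $tN'\geq N$. Since $w_t\geq tR$, it gives $N(1)\geq\int R\,dm$. Let $(u,\psi)$ be admissible for $L$, and take $R=(\sup u-u)\one_{\|x\|\leq j}$. Then $w_1\leq\sup u-\psi$, and letting $j\to\infty$ gives $\log\int e^\psi dm\leq\int u\,dm$. This is the dual form of $\TT_L(1)$. The restriction $K>1$ in Section~\ref{s-ex} therefore cannot be removed.
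\end{erem}

\end{document}
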